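\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\ddc}{\mathrm{dd}^c}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{The Complex Face of Exponential Weights:\\
Dimension and Degree Determine Worst-case Exp-concave Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
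For $1$-exp-concave losses in $d$ dimensions, Exponential Weights (EW) with the uniform prior has regret about $d\ln(T/d)$. Jeffreys-type priors are known to halve this for portfolio selection and, asymptotically, for regular statistical models. Here we show that the halved rate needs neither regularity, nor a convex comparator set, nor a long horizon. Let the domain be any convex body of any dimension, and let the comparators lie on an algebraic set of dimension $d$ and degree $\delta$. Then EW with a suitable prior has regret at most $\frac d2\ln(1+4T/d)+\ln\delta+1.2d$. For all $d$, $\delta$ and $T$, this is within an additive $2d$ of the worst-case minimax regret. When the comparators fill a $d$-dimensional body, we prove an exact comparison: $T$ rounds are never harder than $4T$ rounds of portfolio selection with $d+1$ assets. Our priors draw a \emph{complex} action from a Monge--Amp\`ere measure and replace it by a real action that dominates it. As an application, every polynomial statistical model can be predicted at a cost of $\frac12\ln T$ per parameter under adversarial side information, even though every prior on the parameters may pay twice as much.
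\end{abstract}

\section{Introduction}

\emph{Exponential Weights} (EW) maintains a distribution over actions and reweights it according to the observed losses. Van der Hoeven, van Erven and Kot{\l}owski (2018) showed that many online algorithms are obtained from EW by choosing a prior and a surrogate loss and playing the posterior mean. They close by noting that work on the log loss favors Jeffreys' prior, whereas their bandit algorithm for a general convex body uses the uniform prior. The same tension is present with full information. On the simplex, Jeffreys' prior pays $\frac12\ln T$ per dimension. On a general convex body with exp-concave losses, the standard guarantee comes from the uniform prior and is $\ln T$ per dimension.

We ask how far the first rate extends. The usual route to it is a Laplace approximation around the best action. This requires a smooth comparator set, control of the boundary, and a horizon that is large in terms of the geometry. None of these is available in general: the domain may have corners at every scale, the comparators may form a singular and nonconvex set such as the low-rank matrices, and gradients may be unbounded.

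We show that two integers, the dimension and the degree of the comparator set, suffice to control the regret at every horizon. Our reference point is Cover's portfolio problem, whose minimax strategy turns out to be an instance of EW (Section~\ref{sec:portfolio}). We then extend the surrogate losses to complex actions (Section~\ref{sec:complex}), where mean value formulas can take the place of the Laplace approximation. This shows that no convex body is harder than the simplex with a four times longer horizon (Section~\ref{sec:convex}). For algebraic comparator sets it determines the worst-case minimax regret up to $2d$, with no dependence on the domain or its dimension (Section~\ref{sec:algebraic}). The results are information-theoretic; we give no efficient implementation.

\paragraph{Related Work}
The analysis of the uniform prior goes back to Cover (1991), Cover and Ordentlich (1996) and Blum and Kalai (1999). Hazan et al.\ (2007) extended it to exp-concave losses. Its sharp form $\ln\binom{T+d}{d}$ (see Li and Tseng, 2026) is the best published bound we know of for general convex bodies. Faster algorithms for portfolios and quantum states match it up to constant factors (J\'ez\'equel et al., 2022; Tseng et al., 2023). On the simplex, Ordentlich and Cover (1998) found the exact minimax regret, and Xie and Barron (2000) attained it asymptotically by modifying Jeffreys' prior. For regular parametric models the asymptotics are due to Rissanen (1996), and Takeuchi and Barron (1998) attain them by mixing over an enlarged model. Regret under adversarial side information has been studied through sequential complexities (Rakhlin and Sridharan, 2015; Bilodeau et al., 2020; Liu et al., 2024).

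Our analytic tools are classical: a weighted integral formula of Berndtsson and Andersson (1982) and the Lelong--Jensen formula of Demailly (1985). The function $\arcosh N$ below comes from the theory of extremal functions of convex bodies (Baran, 1992; Burns et al., 2010). In approximation theory, Dai and Prymak (2022) obtained a related bound that is uniform over convex bodies, on the size of polynomial meshes, by real methods.

\section{Exponential Weights}\label{sec:EW}

Let $\W\subset\R^D$ be a convex body, that is, a compact convex set with nonempty interior. In rounds $t=1,\ldots,T$ a learner chooses $w_t\in\W$ and then observes a loss $f_t:\W\to(-\infty,\infty]$. We assume that $f_t$ is \emph{$1$-exp-concave}: $e^{-f_t}$ is concave and not identically zero. (For $\alpha$-exp-concave losses, apply our results to $\alpha f_t$ and divide the bounds by $\alpha$.) The regret with respect to $u$ is
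\[
\regret_T(u)=\sum_{t=1}^T f_t(w_t)-\sum_{t=1}^T f_t(u),
\]
and is $+\infty$ if the learner's loss is infinite. For a comparator set $\U\subseteq\W$, the \emph{minimax regret} $\regret^*_T(\W,\U)$ is the infimum over deterministic learners of the supremum of $\regret_T(u)$ over losses and $u\in\U$. We abbreviate $\regret_T^*(\W)=\regret_T^*(\W,\W)$.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.88\linewidth}{
\textbf{Input:} a prior $P_1$ on $\W$ that gives positive mass to the interior.\\[2pt]
In round $t$, play $w_t=\E_{P_t}[w]$, take a subgradient $g_t$ of $f_t$ at $w_t$, and set
\[
a_t(w)=1-\inner{g_t}{w-w_t},\qquad \der P_{t+1}(w)=a_t(w)\,\der P_t(w).
\]}}
\caption{EW with learning rate $1$ on the surrogate losses $-\ln a_t$}\label{alg:EW}
\end{figure}

We use the version of EW in Figure~\ref{alg:EW}, whose surrogate loss is of the same type as in the iProd reduction of van der Hoeven et al.\ (2018). Let $\A$ be the set of affine functions that are nonnegative on $\W$, and let $\A_T$ be the set of products of $T$ members of $\A$. We say that a prior $P_1$ \emph{covers $\U$ at cost $B$} if it gives positive mass to the interior of $\W$ and
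\begin{equation}\label{eq:cover}
A(u)\le B\,\E_{P_1}[A(w)]\qquad\text{for all $u\in\U$ and all $A\in\A_T$.}
\end{equation}
The next lemma collects two standard arguments, the second due to Shtarkov (1987). It is proved in Appendix~\ref{app:basic}.

\begin{lemma}[EW Regret]\label{lem:EW}
If $P_1$ covers $\U$ at cost $B$, then EW satisfies $\regret_T(u)\le\ln B$ for all $u\in\U$. In the other direction, if $(a_{t,y})_y$ is, for each $t$, a finite family of nonzero members of $\A$ that sum to $1$, then
\begin{equation}\label{eq:shtarkov}
\regret_T^*(\W,\U)\ge\ln\sum_{y_1,\ldots,y_T}\ \sup_{u\in\U}\prod_{t=1}^T a_{t,y_t}(u).
\end{equation}
\end{lemma}

\begin{example}[The Uniform Prior]
Every $A\in\A_T$ satisfies $A\ge(1-s)^TA(u)$ on $(1-s)u+s\W$, which is a fraction $s^D$ of $\W$. Hence the uniform prior has $\E[A]\ge A(u)\int_0^1(1-s)^TDs^{D-1}\der s$, and it covers $\W$ at cost $\binom{T+D}{D}$. This is tight when $\W$ is a simplex and $A$ is the $T$-th power of a barycentric coordinate.
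\end{example}

\section{Minimax Portfolio Selection as Exponential Weights}\label{sec:portfolio}

Let $\triangle_d$ be the simplex of probability vectors $(w_0,\ldots,w_d)$. For the family of coordinate functions, the sum in \eqref{eq:shtarkov} is
\[
S(T,d)=\sum_{k_0+\cdots+k_d=T}\binom{T}{k_0,\ldots,k_d}\prod_{i=0}^d\Big(\frac{k_i}{T}\Big)^{k_i}.
\]
Ordentlich and Cover (1998) showed that $\ln S(T,d)$ is the minimax regret of portfolio selection. Barron et al.\ (2014) represent such minimax strategies as mixtures with possibly negative weights. For the simplex, positive weights suffice.

\begin{theorem}[Minimax Portfolio as EW]\label{thm:simplex}
There is a prior that covers $\triangle_d$ at cost $S(T,d)$. In particular, $\regret_T^*(\triangle_d)=\ln S(T,d)$, and EW attains this value.
\end{theorem}
\begin{proof}
A suitably scaled, totally skewed $1$-stable variable $Z$ satisfies $\E[e^{-kZ}]=k^k$ for all $k\ge0$ (Samorodnitsky and Taqqu, 1994, Proposition~1.2.12). Let $X_0,\ldots,X_d$ be independent copies of $e^{-Z}$ with sum $\Sigma$. The multinomial theorem gives $\E[\Sigma^T]=T^TS(T,d)$. Let $P_1$ be the law of $X/\Sigma$ after reweighting by $\Sigma^T/\E[\Sigma^T]$. Then every monomial of degree $T$ satisfies
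\[
S(T,d)\,\E_{P_1}\Big[\prod_i w_i^{k_i}\Big]=\prod_i(k_i/T)^{k_i}=\max_{u\in\triangle_d}\prod_i u_i^{k_i}.
\]
Each $A\in\A_T$ is a nonnegative combination of these monomials, so \eqref{eq:cover} holds.
\end{proof}

We will compare other problems with this one by means of the following facts, proved in Appendix~\ref{app:basic}. The identity follows from a known generating function (Szpankowski, 1998).

\begin{lemma}\label{lem:S}
For all $T,d\ge1$,
\begin{equation}\label{eq:Sint}
S(T,d)=\int_0^\infty\Big(1+\frac gT\Big)^Te^{-g}\frac{g^{d-1}}{(d-1)!}\,\der g.
\end{equation}
Moreover, $S(T,d)\ge\max\{1,T/d\}^{d/2}$ and $S(4T,d)\le2^dS(T,d)$.
\end{lemma}

\section{Complex Actions}\label{sec:complex}

Theorem~\ref{thm:simplex} relies on expanding $A$ into monomials, which is special to the simplex. On a general domain we use instead that $A$ is a polynomial, so that $A(u)$ is an average of its values at complex points. To turn such an average into a prior, we must replace each complex point by a real action.

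On the simplex this is easy. If $z_0+\cdots+z_d=1$, put $N(z)=\sum_i|z_i|$ and $\omega(z)=(|z_0|,\ldots,|z_d|)/N(z)$. Then $|a(z)|\le N(z)\,a(\omega(z))$ for every $a\in\A$. For a polytope $\W=\{w:b_i(w)\ge0,\ i=1,\ldots,n\}$, with nonconstant affine $b_i$, we define
\begin{equation}\label{eq:N}
N(z)=\max_{\mu\in\Lambda}\sum_{i=1}^n\mu_i|b_i(z)|,\qquad
\Lambda=\Big\{\mu\in[0,\infty)^n:\sum_i\mu_ib_i\equiv1\Big\}.
\end{equation}
Recall that an upper semicontinuous function on $\C^D$ is \emph{plurisubharmonic} (psh) if it is subharmonic on every complex line. The following lemma is proved in Appendix~\ref{app:complex}.

\begin{lemma}[Domination]\label{lem:N}
Let $\W\subset\R^D$ be a polytope with nonempty interior.
\begin{enumerate}
\item[(a)] There is a Borel map $\omega:\C^D\to\W$ such that $|A(z)|\le N(z)^TA(\omega(z))$ for all $T$, all $A\in\A_T$ and all $z\in\C^D$.
\item[(b)] $N$ is convex, $N\ge1$, $N=1$ on $\W$, and $N(z)/(1+|z|)$ lies between two positive constants.
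\item[(c)] For every $\varepsilon>0$ there is a smooth convex function $N_\varepsilon$, with bounded first and second derivatives, such that $N<N_\varepsilon\le N+\varepsilon$ and $\arcosh N_\varepsilon$ is psh. Hence $\arcosh N$ is psh as well.
\end{enumerate}
\end{lemma}

Part~(a) says that we may use complex points with $N\le1+d/T$ at a cost of at most $d$ in the regret. An imaginary step of size $s$ from an interior point raises $N$ by only $O(s^2)$, so this allows steps of order $\sqrt{d/T}$. The square root is the source of the factor $\frac12$. Part~(c) makes this gain uniform over all domains, including at their boundaries.

\section{Convex Comparator Sets}\label{sec:convex}

We first take $\U=\W$ and $D=d$.

\begin{theorem}[Comparison with Portfolio Selection]\label{thm:convex}
For every convex body $\W\subset\R^d$ and every $T\ge1$, there is a prior that covers $\W$ at cost $S(4T,d)$. Consequently
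\begin{equation}\label{eq:comparison}
\regret_T^*(\W)\le\regret_{4T}^*(\triangle_d)\le\regret_T^*(\triangle_d)+d\ln2,
\end{equation}
and EW attains these bounds. Conversely, there is an absolute integer constant $C$ such that $\regret^*_{CdT}(\W)\ge\regret_T^*(\triangle_d)$.
\end{theorem}

The proof is in Appendix~\ref{app:convex}. For a polytope, apart from an added interior atom, the prior is the law of $\omega(z)$ when $z\in\C^d$ has density proportional to
\[
N_\varepsilon(z)^T\,e^{-2TN_\varepsilon(z)}\,\det\Big(\frac{\partial^2N_\varepsilon}{\partial z_j\partial\bar z_k}\Big).
\]
Thus the hardest exp-concave problem in dimension $d$ exceeds Cover's problem by at most one bit per dimension, at every horizon. The factor $d$ in the converse is necessary up to logarithms. Indeed, on the Euclidean ball the regret is $\tilde O(\sqrt T)$ in every dimension (Rakhlin and Sridharan, 2015), whereas $\regret_d^*(\triangle_d)\ge d\ln2$ by \eqref{eq:Sint} and Jensen's inequality.

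\section{Algebraic Comparator Sets}\label{sec:algebraic}

We now let $D$ be arbitrary. Let $Y\subseteq\C^D$ be an algebraic set, that is, the common zero set of some polynomials, all of whose irreducible components have dimension $d$. Its \emph{degree} $\delta$ is the number of points in which it meets a generic affine subspace of codimension $d$. The set $Y$ may be singular, and $\W\cap Y$ may have infinitely many connected components.

\begin{theorem}[Dimension and Degree]\label{thm:main}
Let $d,\delta,T\ge1$. For every convex body $\W\subset\R^D$ and every algebraic set $Y\subseteq\C^D$ of pure dimension $d$ and degree $\delta$, there is a prior for which EW satisfies
\begin{equation}\label{eq:main}
\regret_T(u)\le\frac d2\ln\Big(4e\Big(1+\frac{4T}{d}\Big)\Big)+\ln\delta
\qquad\text{for all $u\in\W\cap Y$.}
\end{equation}
Moreover, with the supremum taken over all such $D$, $\W$ and $Y$,
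\begin{equation}\label{eq:sharp}
\regret_T^*(\triangle_d)+\ln\delta\ \le\ \sup\,\regret_T^*(\W,\W\cap Y)\ \le\ \regret_T^*(\triangle_d)+\ln\delta+2d.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. This time the complex action is drawn from a Monge--Amp\`ere measure on $Y\cap\{N=1+d/(2T)\}$. Its real replacement $\omega(z)$ lies in $\W$ but usually not in $Y$. Example~\ref{ex:fejer} shows that the prior must be allowed to leave $Y$.

\subsection{Polynomial Models with Side Information}

Let $\Theta\subset\R^d$ be compact with nonempty interior; it need not be convex. In each round, an adversary reveals a model $p_t(y\mid\theta)$ for a discrete outcome $y$. The model may depend arbitrarily on side information and on the past. The learner announces a distribution $q_t$, and the adversary then chooses $y_t$.

\begin{corollary}\label{cor:poly}
Suppose each $p_t(y\mid\theta)$ is a polynomial of degree at most $k$ in $\theta$. Then there is an instance of EW, depending only on $\Theta$, $k$ and $T$, such that
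\[
\sum_{t=1}^T\ln\frac{p_t(y_t\mid\theta)}{q_t(y_t)}\le\frac d2\ln\Big(4ek^2\Big(1+\frac{4T}d\Big)\Big)\qquad\text{for all $\theta\in\Theta$.}
\]
\end{corollary}
\begin{proof}
Let $\Phi(\theta)$ list the nonconstant monomials of degree at most $k$. The convex hull $\W$ of $\Phi(\Theta)$ is a convex body, and the Veronese variety $Y=\Phi(\C^d)$ has dimension $d$ and degree $k^d$. Write $p_t(y\mid\theta)=a_{t,y}(\Phi(\theta))$ with $a_{t,y}$ affine. These functions are nonnegative and sum to $1$ on $\W$. Predict $q_t(y)=a_{t,y}(w_t)$ and apply \eqref{eq:main} to the losses $-\ln a_{t,y_t}$.
\end{proof}

This includes latent class models and discrete Bayesian networks with hidden variables, where the parameters are not identifiable and the Fisher information degenerates.

\begin{example}[No Prior on the Parameters Suffices]\label{ex:fejer}
Take $\Theta=[-1,1]$ and $k=2$, so that Corollary~\ref{cor:poly} gives regret $\frac12\ln T+O(1)$. Fej\'er (1932) found nodes $\theta_0,\ldots,\theta_T\in\Theta$ whose Lagrange polynomials satisfy $\sum_jL_j^2\le1$ on $\Theta$. So for any prior on $\Theta$ there is a $j$ with $\E[L_j^2]\le1/(T+1)$. Present the $T$ Bernoulli models $p(1\mid\theta)=(\theta-\theta_i)^2/4$, for $i\ne j$, each with outcome $1$. The likelihood ratio between $\theta$ and $\theta_j$ is $L_j(\theta)^2$. The Bayesian predictor therefore has regret at least $\ln(T+1)$ with respect to $\theta_j$.
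\end{example}

\subsection{Low-rank Quantum States}

Let $\W$ be the set of $n\times n$ density matrices, $n\ge2$, so that $D=n^2-1$. The complex matrices of trace one and rank at most $r$ form an algebraic set of dimension $d=2nr-r^2-1$. Matrices of rank at most $r$ are the image of a quadratic map, so the degree is at most $2^{d+1}$ by B\'ezout's theorem. Hence, for arbitrary $1$-exp-concave losses, the regret with respect to all states of rank at most $r$ is at most $\frac d2\ln(16e(1+4T/d))+\ln2$.

\section{Discussion}

Three limitations remain. First, we conjecture that $4T$ can be replaced by $T$ in \eqref{eq:comparison}, so that portfolio selection is exactly the hardest problem. This holds for $d=1$ by Theorem~\ref{thm:simplex} and for $T=1$ by the uniform prior, but we have not proved it in general. Second, our priors depend on $T$, and we do not know how to compute their posterior means efficiently. The dependence on $T$ can be removed by mixing over the horizons $2^j$, at an additive cost of $O(d+\ln\ln T)$.

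Third, our bounds are sharp over the class of all domains, but a particular domain can be easier than any prior on it reveals. On the unit ball, let every loss be $-\ln(1+\inner vw)$ for a unit vector $v$. The average of $(1+\inner vw)^T$ over uniformly random $v$ is at most $e^{T^2/(2d)}$. So for every prior, some $v$ forces the algorithm of Figure~\ref{alg:EW} to have regret at least $T\ln2-T^2/(2d)$. This is linear for $T\le d$, although $\tilde O(\sqrt T)$ is achievable.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

M.~Baran. Plurisubharmonic extremal functions and complex foliations for the complement of convex sets in $\R^n$. \emph{Michigan Math.\ J.}, 39, 1992.

A.~Barron, T.~Roos and K.~Watanabe. Bayesian properties of normalized maximum likelihood and its fast computation. \emph{ISIT}, 2014.

B.~Berndtsson and M.~Andersson. Henkin--Ramirez formulas with weight factors. \emph{Ann.\ Inst.\ Fourier}, 32, 1982.

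B.~Bilodeau, D.~Foster and D.~Roy. Tight bounds on minimax regret under logarithmic loss via self-concordance. \emph{ICML}, 2020.

A.~Blum and A.~Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35, 1999.

D.~Burns, N.~Levenberg, S.~Ma'u and Sz.~R\'ev\'esz. Monge--Amp\`ere measures for convex bodies and Bernstein--Markov type inequalities. \emph{Trans.\ Amer.\ Math.\ Soc.}, 362, 2010.

T.~Cover. Universal portfolios. \emph{Math.\ Finance}, 1, 1991.

T.~Cover and E.~Ordentlich. Universal portfolios with side information. \emph{IEEE Trans.\ Inf.\ Theory}, 42, 1996.

F.~Dai and A.~Prymak. Optimal polynomial meshes exist on any multivariate convex domain. arXiv:2205.14111, 2022.

J.-P.~Demailly. Mesures de Monge--Amp\`ere et caract\'erisation g\'eom\'etrique des vari\'et\'es alg\'ebriques affines. \emph{M\'em.\ Soc.\ Math.\ France}, 19, 1985.

J.-P.~Demailly. \emph{Complex Analytic and Differential Geometry}. Online book, 2012.

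A.~Dvoretzky and C.~A.~Rogers. Absolute and unconditional convergence in normed linear spaces. \emph{PNAS}, 36, 1950.

L.~Fej\'er. Bestimmung derjenigen Abszissen eines Intervalles, f\"ur welche die Quadratsumme der Grundfunktionen der Lagrangeschen Interpolation im Intervalle ein m\"oglichst kleines Maximum besitzt. \emph{Ann.\ Scuola Norm.\ Sup.\ Pisa}, 1, 1932.

E.~Hazan, A.~Agarwal and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.

D.~van der Hoeven, T.~van Erven and W.~Kot{\l}owski. The many faces of exponential weights in online learning. \emph{COLT}, 2018.

R.~J\'ez\'equel, D.~Ostrovskii and P.~Gaillard. Efficient and near-optimal online portfolio selection. arXiv:2209.13932, 2022.

Y.-H.~Li and W.-F.~Tseng. Regret lower bound for online learning of quantum states with logarithmic loss, with applications to quantum state tomography and confidence sequences for matrix means. arXiv:2610.21273, 2026.

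Z.~Liu, I.~Attias and D.~Roy. Sequential probability assignment with contexts: minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood. \emph{NeurIPS}, 2024.

E.~Ordentlich and T.~Cover. The cost of achieving the best portfolio in hindsight. \emph{Math.\ Oper.\ Res.}, 23, 1998.

A.~Rakhlin and K.~Sridharan. Sequential probability assignment with binary alphabets and large classes of experts. arXiv:1501.07340, 2015.

J.~Rissanen. Fisher information and stochastic complexity. \emph{IEEE Trans.\ Inf.\ Theory}, 42, 1996.

C.~A.~Rogers and G.~C.~Shephard. The difference body of a convex body. \emph{Arch.\ Math.}, 8, 1957.

G.~Samorodnitsky and M.~Taqqu. \emph{Stable Non-Gaussian Random Processes}. Chapman \& Hall, 1994.

Yu.~Shtarkov. Universal sequential coding of single messages. \emph{Probl.\ Inf.\ Transm.}, 23, 1987.

W.~Szpankowski. On asymptotics of certain recurrences arising in universal coding. \emph{Probl.\ Inf.\ Transm.}, 34, 1998.

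J.~Takeuchi and A.~Barron. Asymptotically minimax regret by Bayes mixtures. \emph{ISIT}, 1998.

W.-F.~Tseng, K.-C.~Chen, Z.-H.~Xiao and Y.-H.~Li. Online learning quantum states with the logarithmic loss via VB-FTRL. arXiv:2311.04237, 2023.

Q.~Xie and A.~Barron. Asymptotic minimax regret for data compression, gambling, and prediction. \emph{IEEE Trans.\ Inf.\ Theory}, 46, 2000.
\par}

\appendix

\section{Proofs for Sections~\ref{sec:EW} and~\ref{sec:portfolio}}\label{app:basic}

\subsection{Proof of Lemma~\ref{lem:EW}}

Suppose $P_t$ gives positive mass to the interior. Then $w_t$ is interior, so $f_t(w_t)$ is finite and $g_t$ exists. The concave function $h=e^{-f_t}$ satisfies $h(w)\le h(w_t)e^{-\inner{g_t}{w-w_t}}$, with equality at $w_t$. Comparing directional derivatives at $w_t$ and using concavity gives $h(w)\le h(w_t)a_t(w)$ on $\W$. Hence $a_t\in\A$ and $f_t(w_t)-f_t(u)\le\ln a_t(u)$.

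Since $\E_{P_t}[a_t]=a_t(w_t)=1$ and $a_t$ is positive on the interior, $P_{t+1}$ is again a probability distribution with positive interior mass. The product $A=\prod_ta_t$ therefore has $\E_{P_1}[A]=1$, and $\regret_T(u)\le\ln A(u)\le\ln B$.

For \eqref{eq:shtarkov}, use the losses $-\ln a_{t,y_t}$. For any learner, $q(y)=\prod_ta_{t,y_t}(w_t)$ is a probability distribution on sequences $y$. So for some $y$ the ratio $\sup_u\prod_ta_{t,y_t}(u)/q(y)$ is at least the sum in \eqref{eq:shtarkov}. \qed

\subsection{Proof of Lemma~\ref{lem:S}}

Let $\tau(x)$ be the power series that solves $\tau=xe^\tau$. Lagrange inversion gives
\[
[x^n]\frac{F(\tau)}{1-\tau}=[s^n]F(s)e^{ns}.
\]
With $F=1$ this says that $\sum_kk^kx^k/k!=1/(1-\tau)$. Therefore
\[
\frac{T^T}{T!}S(T,d)=[x^T](1-\tau)^{-d-1}=[s^T](1-s)^{-d}e^{Ts}=\frac{\E[(T+\Gamma_d)^T]}{T!},
\]
where $\Gamma_d$ has the Gamma distribution with shape $d$. This is \eqref{eq:Sint}, and it shows that $S(T,d)\ge1$.

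Next, $(1+g/T)^Te^{-g}\ge e^{-g^2/(2T)}$. Stirling's inequalities then give
\[
S(T,d)\ge\frac{(2T)^{d/2}\,\Gamma(d/2+1)}{d!}\ge\frac{e^{-1/12}}{\sqrt2}\Big(\frac{eT}d\Big)^{d/2}\ge\Big(\frac Td\Big)^{d/2}.
\]
For the last claim, replace $g$ by $2g$ in the integral for $S(4T,d)$ and use $4\ln(1+x/2)-2x\le\ln(1+x)-x$ with $x=g/T$. This inequality holds because both sides vanish at $0$ and their derivatives satisfy $-2x/(2+x)\le-x/(1+x)$. \qed

\section{Proofs for Section~\ref{sec:complex}}\label{app:complex}

\subsection{Proof of Lemma~\ref{lem:N}}

The set $\Lambda$ is nonempty because $\W$ is bounded. It is bounded because all $b_i$ are positive at an interior point. The identity $\sum_i\mu_ib_i\equiv1$ extends to $\C^D$. It follows that $N$ is convex, that $N\ge1$, that $N=1$ on $\W$, and that $N(z)=O(1+|z|)$.

\emph{Parts (a) and (b).} The linear program \eqref{eq:N} is dual to
\[
\min\big\{\lambda:\ \lambda b_i(0)+\inner{\nabla b_i}{v}\ge|b_i(z)|\text{ for all }i\big\},\qquad(\lambda,v)\in\R\times\R^D.
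\]
So the optimal $\lambda$ is $N(z)$, and $w=v/\lambda$ satisfies $N(z)b_i(w)\ge|b_i(z)|$ for all $i$. In particular $w\in\W$. Let $\omega(z)$ be the solution of these inequalities with least Euclidean norm, which is a Borel function of $z$.

By Farkas' lemma, every $a\in\A$ is a nonnegative combination of $1,b_1,\ldots,b_n$. Hence $|a(z)|\le N(z)a(\omega(z))$, and multiplying $T$ such inequalities proves~(a). Applying the same inequality to $a(w)=M+w_j$, with $M=\max_{w\in\W}|w|$, gives $|M+z_j|\le2MN(z)$. This completes~(b).

\emph{Part (c).} For smooth $h$ and $v\in\C^D$, write
\[
\partial h(v)=\sum_j\frac{\partial h}{\partial z_j}v_j,\qquad
\mathcal Lh(v)=\sum_{j,k}\frac{\partial^2h}{\partial z_j\partial\bar z_k}v_j\bar v_k.
\]
By the chain rule, for $h>1$ the function $\arcosh h$ is psh if and only if
\begin{equation}\label{eq:levi}
|\partial h(v)|^2\le(h-1/h)\,\mathcal Lh(v)\qquad\text{for all $v$.}
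\end{equation}
Fix $\eta>0$ and a vertex $\mu$ of $\Lambda$. Put $\zeta_i=\mu_ib_i(z)$, $\rho_i=\sqrt{|\zeta_i|^2+\eta^2}$ and $h=h_\mu=\sum_i\rho_i>1$. Let $\xi_i=\partial\zeta_i(v)$. Then $\sum_i\zeta_i=1$ and $\sum_i\xi_i=0$, so
\[
\partial h(v)=\sum_i\frac{\bar\zeta_i\xi_i}{2\rho_i}=\sum_i\Big(\frac{\bar\zeta_i}{\rho_i}-\frac1h\Big)\frac{\xi_i}2,
\qquad
\mathcal Lh(v)=\sum_i|\xi_i|^2\Big(\frac1{2\rho_i}-\frac{|\zeta_i|^2}{4\rho_i^3}\Big)\ge\sum_i\frac{|\xi_i|^2}{4\rho_i}.
\]
Now \eqref{eq:levi} for $h_\mu$ follows from the Cauchy--Schwarz inequality, because
\[
\sum_i\rho_i\Big|\frac{\zeta_i}{\rho_i}-\frac1h\Big|^2=\sum_i\frac{|\zeta_i|^2}{\rho_i}-\frac2h+\frac1h\le h-\frac1h.
\]
Next let $H=\eta\ln\sum_\mu e^{h_\mu/\eta}$, where the sum is over the vertices of $\Lambda$, and let $p_\mu=e^{(h_\mu-H)/\eta}$. We have $H\ge h_\mu$, $\partial H=\sum_\mu p_\mu\partial h_\mu$ and $\mathcal LH\ge\sum_\mu p_\mu\mathcal Lh_\mu$. Jensen's inequality therefore gives \eqref{eq:levi} for $H$.

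The function $H$ is smooth and convex with bounded first and second derivatives. It exceeds $N$ and converges to $N$ uniformly as $\eta\to0$. So we may take $N_\varepsilon=H$ for small $\eta$. Finally, $\arcosh N$ is a uniform limit of psh functions. \qed

\subsection{Reduction to Polytopes}

\begin{lemma}\label{lem:polytope}
Let $\U\subseteq\W$ and $B'<B$. Suppose that every polytope $\W'\subseteq\W$ with nonempty interior carries a measure $\sigma$ of mass at most $B'$ such that $A(u)\le\int A\,\der\sigma$ for all $A\in\A_T$ and $u\in\U\cap\W'$. Then some prior covers $\U$ at cost $B$.
\end{lemma}
\begin{proof}
Choose an increasing sequence of such polytopes whose union contains a dense subset of $\U$. A subsequence of their measures converges weakly to a measure $\sigma$ on $\W$ of mass at most $B'$. Since $A$ is continuous, $A(u)\le\int A\,\der\sigma$ holds on the dense subset, and hence on $\U$. Add an atom at an interior point to bring the mass up to $B$, and divide by $B$.
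\end{proof}

Functions that are nonnegative on $\W$ are also nonnegative on $\W'$. So Lemma~\ref{lem:N}, applied to $\W'$, is valid for all $A\in\A_T$.

\subsection{Monge--Amp\`ere Mass}

We normalize $\ddc=\frac i\pi\partial\bar\partial$. For smooth $\varphi$ on $\C^d$, the measure $(\ddc\varphi)^d$ then has Lebesgue density $d!\,(2/\pi)^d\det(\partial^2\varphi/\partial z_j\partial\bar z_k)$.

Let $Y$ be algebraic of pure dimension $d$ and degree $\delta$. Let $\varphi:\C^D\to[-\infty,\infty)$ be continuous and psh, and suppose it tends to $+\infty$ at infinity. Then $(\ddc\varphi)^d$ is a positive measure on $Y$, and all integrals below are over $Y$. We use three facts from Demailly (1985, Section~3) and Demailly (2012, Chapter~III, Sections~5--7).

\begin{enumerate}
\item[(F1)] If $\chi$ is convex, nondecreasing and differentiable, and strictly increasing near $R$, then
\[
\int_{\{\varphi<R\}}(\ddc(\chi\circ\varphi))^d=\chi'(R)^d\int_{\{\varphi<R\}}(\ddc\varphi)^d.
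\]
\item[(F2)] (Lelong--Jensen.) The measure $m_{\varphi,R}=(\ddc\max\{\varphi,R\})^d-\mathbf 1_{\{\varphi\ge R\}}(\ddc\varphi)^d$ is positive and is carried by $Y\cap\{\varphi=R\}$. Its mass is $\int_{\{\varphi<R\}}(\ddc\varphi)^d$. Every continuous psh function $F\ge0$ satisfies
\[
\int F\,\der m_{\varphi,R}\ge\int_{\{\varphi<R\}}F\,(\ddc\varphi)^d.
\]
\item[(F3)] If $u\in Y$ and $\varphi=\ln|z-u|+O(1)$ near $u$, then $(\ddc\varphi)^d$ has an atom at $u$. Its mass is the multiplicity of $Y$ at $u$, which is at least $1$.
\end{enumerate}

\begin{lemma}\label{lem:mass}
Let $H$ be $N$ or $N_\varepsilon$. Then $\int_{\{H<r\}}(\ddc H)^d\le\delta\,(r^2-1)^{d/2}$ for all $r>1$.
\end{lemma}
\begin{proof}
Let $V=\arcosh H$ and $\varphi_0=\frac12\ln(1+|z|^2)$. By Lemma~\ref{lem:N}, $V$ is psh and $V\le\varphi_0+O(1)$. Fix $\kappa\in(0,1)$ and a ball. For large $M$, the psh function $\max\{\kappa V+M,\varphi_0\}$ equals $\kappa V+M$ on the ball and equals $\varphi_0$ near infinity. By Stokes' theorem its total Monge--Amp\`ere mass is $\int(\ddc\varphi_0)^d$. This is the Fubini--Study volume of $Y$, which equals $\delta$.

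Letting the ball grow and $\kappa\to1$ gives $\int(\ddc V)^d\le\delta$. Now apply (F1) to $V$, with $\chi(x)=\cosh(\max\{x,0\})$ and $R=\arcosh r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

\subsection{Upper Bound}

By Lemma~\ref{lem:polytope}, it suffices to treat polytopes with a constant $B'<S(4T,d)$ that depends only on $T$ and $d$. Fix $u\in\W$ and $A\in\A_T$. Let $\varphi=2TN_\varepsilon$ and $Q=2(\partial\varphi/\partial z_j)_j$, and write $q\cdot z=\sum_jq_jz_j$. The real part of $Q(z)\cdot(u-z)$ is the derivative of $\varphi$ at $z$ in the direction $u-z$. So convexity gives
\begin{equation}\label{eq:tangent}
\re\,Q(z)\cdot(u-z)\le\varphi(u)-\varphi(z)\le2T\varepsilon-2T(N_\varepsilon(z)-1).
\end{equation}

\emph{Step 1: a reproducing formula.} We claim that
\begin{equation}\label{eq:BA}
A(u)=\frac1{d!}\int_{\C^d}A(z)\,e^{Q(z)\cdot(u-z)}\,(\ddc\varphi)^d.
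\end{equation}
This is a case of the Berndtsson--Andersson formula, and it has a short direct proof. The form $A(z)e^{q\cdot(u-z)}\bigwedge_j(\der q_j\wedge\der z_j)$ is holomorphic of top degree on $\C^{2d}$, so it is closed. For $s\in[0,1]$, let $Q_s=(1-s)Q+s(\bar z-\bar u)$. The integral of the form over the graph $q=Q_s(z)$ is $(2i)^d$ times
\[
I_s=\int_{\C^d}A(z)\,e^{Q_s(z)\cdot(u-z)}\det\Big(\frac{\partial Q_s}{\partial\bar z}\Big)\,\der\vol(z).
\]
By \eqref{eq:tangent} and Lemma~\ref{lem:N}(b), the exponential factor decays exponentially in $|z|$, uniformly in $s$. All other factors, and the derivatives of $Q_s$ in $s$ and $z$, grow at most polynomially. Stokes' theorem on $[0,1]\times\{|z|\le M\}$, with $M\to\infty$, therefore gives $I_0=I_1$. Now $I_1=\int A(z)e^{-|z-u|^2}\der\vol(z)=\pi^dA(u)$, while $I_0/\pi^d$ is the right-hand side of \eqref{eq:BA}.

\emph{Step 2: the prior.} Let $\psi(r)=r^Te^{-2T(r-1)}$ and $\nu=(\ddc\varphi)^d/d!$. The measure $\nu$ is positive, because convex functions are psh. Combining \eqref{eq:tangent}, \eqref{eq:BA} and Lemma~\ref{lem:N}(a), we get
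\[
A(u)\le e^{2T\varepsilon}\int A(\omega(z))\,\psi(N_\varepsilon(z))\,\der\nu(z).
\]
So we take $\sigma$ to be the image under $\omega$ of the measure $e^{2T\varepsilon}\psi(N_\varepsilon)\,\nu$. It depends on neither $u$ nor $A$.

\emph{Step 3: its mass.} Lemma~\ref{lem:mass} with $Y=\C^d$ gives $\nu(N_\varepsilon<r)\le g^d/d!$, where $g=2T\sqrt{r^2-1}$. The function $\psi$ decreases to $0$ on $[1,\infty)$. Hence
\[
\int\psi(N_\varepsilon)\,\der\nu=\int_1^\infty-\psi'(r)\,\nu(N_\varepsilon<r)\,\der r
\le\int_0^\infty\psi\Big(\sqrt{1+\tfrac{g^2}{4T^2}}\Big)\frac{g^{d-1}}{(d-1)!}\,\der g=:B_0.
\]
We compare this integrand with that of $S(4T,d)$ in \eqref{eq:Sint}. With $x=g/(2T)>0$ and $r=\sqrt{1+x^2}$, we need
\[
\ln r-2(r-1)<4\ln(1+x/2)-2x.
\]
Both sides vanish at $x=0$. Their derivatives in $x$ are $-x+x(1-1/r)^2$ and $-x+x\cdot x/(2+x)$. Since $r\le1+x$,
\[
(1-1/r)^2\le\frac{x^2}{(1+x)^2}<\frac x{2+x},
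\]
so the inequality holds and $B_0<S(4T,d)$. Choose $\varepsilon$ so small that $B'=e^{2T\varepsilon}B_0<S(4T,d)$. This proves the covering claim. The bounds \eqref{eq:comparison} follow from Lemma~\ref{lem:EW}, Theorem~\ref{thm:simplex} and Lemma~\ref{lem:S}. \qed

\subsection{Lower Bound}

We first show, by a volume argument, that
\begin{equation}\label{eq:lower}
\regret^*_{kn}(\W)\ge\frac k2\ln\frac n{47k}\qquad\text{for all $1\le k\le d$ and $n\ge1$.}
\end{equation}
Let $K$ be a $k$-dimensional linear image of $\W$, scaled so that the unit ball is the ellipsoid of largest volume in $K-K$. The Rogers--Shephard (1957) inequality gives
\[
\vol K\ge4^{-k}\vol(K-K)\ge4^{-k}(2/\sqrt k)^k.
\]
By the lemma of Dvoretzky and Rogers (1950), the ball touches the boundary of $K-K$ at points $v_1,\ldots,v_k$ with $|\det(v_1,\ldots,v_k)|\ge\sqrt{k!/k^k}\ge e^{-k/2}$. The width of $K$ in each direction $v_j$ is $1$. We thus obtain an affine map $x:\W\to[0,1]^k$ whose image $K'$ has volume at least $(4ek)^{-k/2}$.

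In \eqref{eq:shtarkov}, use each family $(x_j,1-x_j)$ for $n$ rounds. Let $p_x(y)$ be the resulting product of Bernoulli likelihoods and $\bar y\in[0,1]^k$ the vector of empirical means. Let $\gamma_y(x)=(2n/\pi)^{k/2}e^{-2n|x-\bar y|^2}$, which is a probability density on $\R^k$. Under $p_x$ we have $\E|x-\bar y|^2\le k/(4n)$, so Jensen's inequality gives
\[
\sum_y\max_{x\in K'}p_x(y)\ge\int_{K'}\sum_yp_x(y)\gamma_y(x)\,\der x\ge\vol(K')\Big(\frac{2n}{\pi e}\Big)^{k/2}\ge\Big(\frac n{2\pi e^2k}\Big)^{k/2}.
\]
This proves \eqref{eq:lower}.

Now consider the horizon $CdT$, filling any unused rounds with zero losses. If $T\ge d$, take $k=d$ and $n=CT$. For large $C$, the bound \eqref{eq:lower} exceeds $\frac d2\ln(20eT/d)$, which is at least $\regret_T^*(\triangle_d)$ by \eqref{eq:main}. (The proof of \eqref{eq:main} does not use this appendix.)

If $T<d$, take $k=\lceil\sqrt{dT}\rceil$ and $n=\lfloor CdT/k\rfloor\ge Ck/8$. For large $C$, the bound \eqref{eq:lower} exceeds $2\sqrt{dT}\ge\ln\binom{T+d}{d}\ge\regret_T^*(\triangle_d)$. \qed

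\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Lemma~\ref{lem:polytope} we may again work with a polytope. Put $r=1+d/(2T)$ and $\Omega=\{N<r\}$, which is a bounded open convex subset of $\C^D$. The main step is to show that
\begin{equation}\label{eq:meanvalue}
A(u)\le\Big(\frac2{r-1}\Big)^d\int|A|\,\der m_{N,r}\qquad\text{for all $u\in\W\cap Y$ and $A\in\A_T$.}
\end{equation}
Fix $u$ and a constant $c>2/(r-1)$. We will construct a psh function that has a logarithmic pole at $u$ and equals $c(N-r)$ near $\partial\Omega$. Its boundary measure then does not depend on $u$.

\emph{Step 1: the pole.} Let $\mathcal F$ be the set of complex affine functions $L$ with $L(u)=0$ and $\re L\le1$ on $\Omega$. Since $u\in\Omega$, this set is compact. Since $\Omega$ is bounded, it contains every sufficiently small $L$ that vanishes at $u$. On $\Omega$, define the Carath\'eodory-type function
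\[
G_0(z)=\max_{L\in\mathcal F}\ \ln\Big|\frac{L(z)}{2-L(z)}\Big|.
\]
The functions $L/(2-L)$ are holomorphic and equicontinuous on $\Omega$, with modulus at most $1$. Hence $G_0$ is psh, $e^{G_0}$ is continuous, $G_0\le0$, and $G_0=\ln|z-u|+O(1)$ near $u$.

\emph{Step 2: the slope at the boundary.} Let $0<s<r-1$ and $\beta=s/(r-1)$. Consider any $z$ with $N(z)=r-s$. By convexity there is a real affine function $\ell\le N$ with $\ell(z)=N(z)$. It satisfies $\ell(u)\le N(u)=1$ and $\ell<r$ on $\Omega$. So there is an $L\in\mathcal F$ with
\[
\re L=\frac{\ell-\ell(u)}{r-\ell(u)}.
\]
We can write $L(z)=1-\beta'+iy$, with $y$ real and $\beta'=s/(r-\ell(u))\in(0,\beta]$. Therefore
\[
G_0(z)\ge\frac12\ln\frac{(1-\beta')^2+y^2}{(1+\beta')^2+y^2}\ge\ln\frac{1-\beta}{1+\beta}=-\frac{2s}{r-1}+O(s^3).
\]
Since $c>2/(r-1)$, we can fix small $s,\eta>0$ such that $G_0-\eta>-cs$ everywhere on $\{N=r-s\}$.

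\emph{Step 3: gluing.} Define
\[
G=\begin{cases}
G_0-\eta&\text{on }\{N\le r-s\},\\
\max\{G_0-\eta,\ c(N-r)\}&\text{on }\{r-s<N<r\},\\
c(N-r)&\text{on }\{N\ge r\}.
\end{cases}
\]
By Step~2, $G=G_0-\eta$ near $\{N=r-s\}$. Because $G_0-\eta\le-\eta$, we also have $G=c(N-r)$ near $\{N=r\}$. Hence $G$ is continuous and psh on $\C^D$, and it tends to $+\infty$ at infinity. Moreover, $\{G<0\}=\Omega$ and $m_{G,0}=c^d\,m_{N,r}$. Since $|A|$ is psh, (F3) and (F2) give
\[
A(u)\le\int_\Omega|A|\,(\ddc G)^d\le\int|A|\,\der m_{G,0}=c^d\int|A|\,\der m_{N,r}.
\]
Letting $c$ decrease to $2/(r-1)$ proves \eqref{eq:meanvalue}.

\emph{Step 4: the prior.} On the support of $m_{N,r}$, Lemma~\ref{lem:N}(a) gives $|A(z)|\le r^TA(\omega(z))$. Let $\sigma$ be the image under $\omega$ of $r^T(2/(r-1))^d\,m_{N,r}$. Then $A(u)\le\int A\,\der\sigma$ by \eqref{eq:meanvalue}. By (F2) and Lemma~\ref{lem:mass}, the mass of $\sigma$ is at most
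\[
\delta\,2^dr^T\Big(\frac{r+1}{r-1}\Big)^{d/2}
=\delta\,2^d\Big(1+\frac d{2T}\Big)^T\Big(1+\frac{4T}d\Big)^{d/2}
<\delta\Big(4e\Big(1+\frac{4T}d\Big)\Big)^{d/2}.
\]
Lemmas~\ref{lem:polytope} and~\ref{lem:EW} now give \eqref{eq:main}.

\emph{Step 5: sharpness.} We have
\[
4e(1+4T/d)\le20e\max\{1,T/d\}\le e^4\max\{1,T/d\}.
\]
Together with Lemma~\ref{lem:S} and Theorem~\ref{thm:simplex}, this turns \eqref{eq:main} into the upper bound in \eqref{eq:sharp}.

For the lower bound, let $\W$ be a simplex with $\delta(d+1)$ vertices, and split the vertices into $\delta$ groups of $d+1$. Let $Y$ be the union of the complex affine hulls of the groups. It has pure dimension $d$ and degree $\delta$, and $\W\cap Y$ consists of $\delta$ disjoint copies of $\triangle_d$. For the family of barycentric coordinates, the sum in \eqref{eq:shtarkov} equals $\delta\,S(T,d)$. \qed

\end{document}
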